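# A SELF-CORRECTING SHRINKING PROJECTION METHOD FOR SYSTEMS OF MIXED VARIATIONAL INEQUALITIES, MIXED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS WITH INEXACT OR SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countably many monotone mixed variational inequalities and mixed equilibrium problems, together with a uniformly closed family of hemi-relatively nonexpansive mappings. A common solution is assumed to exist, but the mappings and resolvents cannot be evaluated exactly. We show that a shrinking projection method which revises its earlier cuts converges strongly to the generalized projection $p$ of the initial point onto the solution set. The space is reflexive and strictly convex, with the Kadec-Klee property and a Fréchet differentiable norm. The errors are unknown to the method. They must vanish under repeated evaluation at the same point, at no particular speed, and must eventually respect a prescribed tolerance in some neighborhood of $p$. If the space is also separable and uniformly smooth, we obtain almost sure strong convergence from independent unbiased samples, the sampled bifunctions being monotone. First moments suffice away from $p$, and near $p$ it is enough that one prescribed superlinear moment be bounded over the system. With first moments alone, no method converges for all data. An application to perturbed maximal monotone operators is given.

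**Keywords.** Shrinking projection method; Hemi-relatively nonexpansive mapping; Mixed equilibrium problem; Mixed variational inequality; Computational error; Almost sure convergence.

## 1. Introduction

Throughout, $E\neq\{0\}$ is a reflexive, strictly convex and smooth real Banach space, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
This function vanishes only for $x=y$, and
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{1.1}$$
The unique minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $D$ is Alber's generalized projection $\Pi_Dx$ [1].

Let $\psi:C\to\mathbb R$ be convex and lower semicontinuous. For $f:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with
$$f(x,y)+\psi(y)-\psi(x)\ge0,\quad\forall y\in C. \tag{1.2}$$
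We use the standard conditions of [2]:

- $(A_1)$ $f(x,x)=0$;
- $(A_2)$ $f(x,y)+f(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- $(A_4)$ $f(x,\cdot)$ is convex and lower semicontinuous.

For a continuous monotone $A:C\to E^*$, the mixed variational inequality of Browder type [3] asks for $x\in C$ with
$$\langle y-x,Ax\rangle+\psi(y)-\psi(x)\ge0,\quad\forall y\in C. \tag{1.3}$$
The solution sets are written $MEP(f)$ and $MVI(C,A)$. In both problems the left side is a bifunction $G(x,y)$ that again satisfies $(A_1)$–$(A_4)$. For any such $G$, any $r>0$ and any $x\in E$, there is a unique $u\in C$, called the resolvent of $G$ at $x$, such that
$$G(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C; \tag{1.4}$$
see [2, 4].

A mapping $S:C\to C$ with nonempty fixed point set $F(S)$ is *hemi-relatively nonexpansive* if $\phi(z,Sx)\le\phi(z,x)$ for $z\in F(S)$ and $x\in C$. A sequence $\{S_k\}$ is *uniformly closed* if $y_k\to q$ and $\|y_k-S_ky_k\|\to0$ imply $q\in\bigcap_kF(S_k)$.

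By a *system* we mean a function $\psi$ as above, continuous monotone operators $A_i$, bifunctions $f_j$ satisfying $(A_1)$–$(A_4)$, and a uniformly closed sequence of hemi-relatively nonexpansive mappings $S_k$, where $i,j,k\ge0$, such that
$$F:=\bigcap_kF(S_k)\cap\bigcap_iMVI(C,A_i)\cap\bigcap_jMEP(f_j)\ne\emptyset .$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [5]. For one mapping their result reads as follows.

**Theorem TTK.** *Let $E$ be a Hilbert space, let $T:C\to C$ be nonexpansive with a fixed point, and let $0\le\alpha_n\le a<1$. Starting from $x_0\in C_0=C$, put*
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_{n+1}=\{z\in C_n:\|z-y_n\|\le\|z-x_n\|\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}$$
*Then $x_n\to\Pi_{F(T)}x_0$.*

Kimura and Takahashi [6] carried the method to reflexive, strictly convex spaces with the Kadec-Klee property and a Fréchet differentiable norm. Wang and Zhang [7, Theorem 3.1] treated systems.

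**Theorem WZ.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property. Given a system, let $K^i_r$ and $T^j_r$ be the resolvents of (1.3) for $A_i$ and of (1.2) for $f_j$. Let $\alpha_n\in[0,1]$, $\liminf_n\alpha_n(1-\alpha_n)>0$ and $\inf_nr_n>0$. Starting from $x_0\in C_0=C$, put*
$$\begin{cases}U_n^{i,j}=T^j_{r_n}J^{-1}\big(\alpha_nJ+(1-\alpha_n)JS_nK^i_{r_n}\big),\\ C_{n+1}=\{z\in C_n:\sup_{i,j}\phi(z,U^{i,j}_nx_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases} \tag{1.5}$$
*Then $x_n\to\Pi_Fx_0$.*

In [7] the mapping $J^{-1}$ in (1.5) is written $\Pi_C$. A recent Bregman version for countable systems is given by Uba [8].

These theorems need exact values. Since a cut is never withdrawn, one small error can exclude $\Pi_Fx_0$ permanently (Example 2.2). Several kinds of error have been studied. Reich and Sabach [9] perturb the argument of the mapping and use the perturbed argument in the cut. Kimura [10] and Ibaraki and Saejung [11] allow nonsummable errors in the projection. Uba [12] allows a vanishing, possibly nonsummable, defect in the Fejér inequality.

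For monotone problems, regularization gives strong convergence with perturbed data of known order of accuracy [13, 14]. Under persistent random noise, almost sure convergence is known for Lipschitz variational inequalities and nonexpansive mappings in finite dimensions [15–17], and weak convergence of averages is known for random monotone operators in Hilbert spaces [18]. Those arguments use monotonicity or Lipschitz continuity, neither of which is available for the mappings $S_k$.

We obtain the conclusion of Theorem WZ without exact values, and without any error bound away from the limit $p=\Pi_Fx_0$. Our scheme checks its earlier cuts against new evaluations and replaces those that are contradicted.

- Theorem 3.1 proves $x_n\to p$ in the spaces of [6]. It assumes that repeated evaluations at the same point converge to the true value, and that a one-sided tolerance eventually holds near $p$. With exact values and zero tolerances it contains Theorem WZ.
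- Theorem 3.4 gives almost sure strong convergence from independent unbiased samples (Definition 2.7) when the space is also separable and uniformly smooth. Beyond integrability, it requires only a uniform bound on one prescribed superlinear moment near $p$.
- Theorem 3.5 shows that no method can work under integrability alone.

Several ideas are borrowed. Proving convergence of nested projections before identifying the limit follows [6]. Making a tolerance vanish more slowly than the data error is classical in regularization [13, 14]. The integer $m$ in our scheme resembles expanding truncations [19], and the stabilization proof has the form of a finite injury argument [20]. Growing samples appear in [16], and moment conditions on selections at a solution appear in [18]. Theorem 3.5 adapts impossibility arguments for testing a mean [21, 22].

## 2. Preliminaries

The Kadec-Klee property means that $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. From now on we assume:

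**(H)** $E$ is reflexive and strictly convex, has the Kadec-Klee property, and has a Fréchet differentiable norm.

Then $E^*$ also satisfies (H), and $J$ and $J^{-1}$ are norm continuous [23]. The spaces of Theorem WZ satisfy (H), and in them $J$ is uniformly continuous on bounded sets.

To include (1.5), we allow a step to use a block of values. Fix a nonempty index set $I$, and let $\mathbf E$ be the set of bounded families $u=(u^\iota)_{\iota\in I}$ in $E$. For $z\in E$ and $u,v\in\mathbf E$ put
$$\phi(z,u)=\sup_\iota\phi(z,u^\iota),\qquad \Delta(u,v)=\sup_\iota\Big(2\|Ju^\iota-Jv^\iota\|+\big|\|u^\iota\|^2-\|v^\iota\|^2\big|\Big).$$
Then $\Delta$ is a metric, and
$$|\phi(z,u)-\phi(z,v)|\le(1+\|z\|)\Delta(u,v). \tag{2.1}$$
For $x\in E$, the function $z\mapsto\phi(z,u)-\phi(z,x)$ is a supremum of continuous affine functions, so its sublevel sets are closed and convex. If $I$ is a singleton, then $\mathbf E=E$ and $\Delta$ induces the norm topology.

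**Definition 2.1.** Let $F\subset C$ be nonempty, closed and convex. A sequence of mappings $U_k:C\to\mathbf E$ is *admissible for $F$* if:

- $(U_1)$ $\phi(z,U_kx)\le\phi(z,x)$ for all $z\in F$, $x\in C$ and $k\ge0$;
- $(U_2)$ whenever $y_k\in C$, $y_k\to q$ and $(U_ky_k)^\iota\to q$ for every $\iota$, one has $q\in F$.

**Example 2.2.** Let $E=C$ be the Euclidean plane, let $F$ be the horizontal axis, and let $U_k=\Pi_F$ and $x_0=0$. Suppose that $U_0x_0=0$ is computed as $(\delta^3,\delta)$, where $\delta>0$ is small. The first cut is then
$$2\delta^3z_1+2\delta z_2\ge\delta^6+\delta^2 .$$
Every solution that survives it lies at distance more than $1/(2\delta)$ from $\Pi_Fx_0=0$.

The next two lemmas are standard, and we include their short proofs.

**Lemma 2.3.** *Let $a_n\to a$. If $\phi(b_n,a_n)\to0$ or $\phi(a_n,b_n)\to0$, then $b_n\to a$.*

**Proof.** In the first case $\|b_n\|\to\|a\|$ by (1.1), and $\langle b_n,Ja\rangle\to\|a\|^2$. Every weak cluster point $b$ therefore satisfies $\phi(b,a)\le0$. Hence $b_n\rightharpoonup a$, and the Kadec-Klee property gives $b_n\to a$. In the second case, apply the first to $Jb_n$ and $Ja_n$ in $E^*$, and use the continuity of $J^{-1}$. □

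**Lemma 2.4.** *Let $\{D_k\}$ be a decreasing sequence of nonempty closed convex sets with $\{\Pi_{D_k}x_0\}$ bounded. Then $D=\bigcap_kD_k$ is nonempty, and $q=\Pi_Dx_0$ satisfies*
$$\sup\{\|z-q\|:z\in D_k,\ \phi(z,x_0)\le\phi(q,x_0)\}\to0 .$$
*In particular, $\Pi_{D_k}x_0\to q$.*

**Proof.** A weak cluster point of $\{\Pi_{D_k}x_0\}$ belongs to $D$. Take any $y_k\in D_k$ with $\phi(y_k,x_0)\le\phi(q,x_0)$. This sequence is bounded. Its weak cluster points lie in $D$ and satisfy the same inequality, so $y_k\rightharpoonup q$. The inequality now gives $\limsup_k\|y_k\|\le\|q\|$, whence $y_k\to q$. □

By [24], a monotone operator $B:E\to2^{E^*}$ is maximal if and only if $J+rB$ is onto for every $r>0$. Its resolvent $R_B=(J+B)^{-1}J$ is then single-valued, with fixed point set $B^{-1}0$.

**Lemma 2.5.** *Let $B$ and $B_n$ be maximal monotone.*

1. *If $w\in B^{-1}0$, then $\phi(w,R_Bx)+\phi(R_Bx,x)\le\phi(w,x)$.*
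2. *If $\inf_kr_k>0$, $y_k\to q$ and $R_{r_kB}y_k\to q$, then $q\in B^{-1}0$.*
3. *Let $u=R_Bx$. If $a_n^*\in B_na_n$, $a_n\to u$ and $a_n^*\to Jx-Ju$, then $R_{B_n}x\to u$.*
4. *For $p\in E$ and bounded $V\subset E$ there is a constant $c$, independent of $B$, such that*
$$\phi(p,R_Bx)\le\phi(p,x)+c\,(\|a-p\|+\|a^*\|)$$
*whenever $x\in V$, $a^*\in Ba$ and $\|a-p\|+\|a^*\|\le1$.*

**Proof.** Let $u=R_Bx$ and $a^*\in Ba$. Monotonicity gives $\langle u-a,Jx-Ju-a^*\rangle\ge0$. Since $\phi(a,x)-\phi(a,u)-\phi(u,x)=2\langle a-u,Ju-Jx\rangle$, we get
$$\phi(a,u)+\phi(u,x)\le\phi(a,x)+2\|a^*\|\,\|u-a\|. \tag{2.2}$$
This proves (1).

In (4), inequalities (2.2) and (1.1) bound $\|u\|$ in terms of $p$ and $V$. Replacing $a$ by $p$ changes $\phi(a,u)-\phi(a,x)$ by $2\langle p-a,Jx-Ju\rangle$, so (4) follows from (2.2).

For (2), put $a=R_Bq$ and $u_k=R_{r_kB}y_k$. The element $(Jy_k-Ju_k)/r_k$ of $Bu_k$ tends to $0$, and $Jq-Ja\in Ba$. Monotonicity yields $\langle q-a,Jq-Ja\rangle\le0$ in the limit. Hence $a=q$, that is, $0\in Bq$.

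For (3), put $u_n=R_{B_n}x$. By monotonicity,
$$\phi(a_n,u_n)\le2\langle u_n-a_n,Ju_n-Ja_n\rangle\le2\|u_n-a_n\|\,\|Jx-Ja_n-a_n^*\|.$$
The last factor tends to $0$. By (1.1), $\{u_n\}$ is bounded. Thus $\phi(a_n,u_n)\to0$, and Lemma 2.3 applies. □

Following [25], we associate with a bifunction $G$ satisfying $(A_1)$–$(A_4)$ the operator
$$B_Gu=\{b^*\in E^*:G(u,y)\ge\langle y-u,b^*\rangle\ \ \forall y\in C\},\qquad u\in C,$$
with $B_Gu=\emptyset$ outside $C$. It is monotone by $(A_2)$, and (1.4) says that $Jx\in Ju+rB_Gu$. Hence $B_G$ is maximal monotone, and the solution of (1.4) is $R_{rB_G}x$. The zeros of $B_G$ are the solutions of the equilibrium problem for $G$.

Given a system, list the bifunctions of all its problems (1.2) and (1.3) as $G_0,G_1,\dots$. Fix integers $0\le\nu(k)\le k$ that take every nonnegative value infinitely often. Define mappings $C\to E$ by
$$U_{2k}=S_k,\qquad U_{2k+1}=R_{B_{G_{\nu(k)}}}. \tag{2.3}$$

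**Lemma 2.6.** *The solution set $F$ of a system is closed and convex, and (2.3) is admissible for $F$. So are the blocks $U_k=(U_k^{i,j})_{i,j}$ of (1.5), provided that $\limsup_k\alpha_k<1$ and $\inf_kr_k>0$.*

**Proof.** A hemi-relatively nonexpansive $S$ satisfies
$$F(S)=\bigcap_{x\in C}\{z\in C:\phi(z,Sx)\le\phi(z,x)\},$$
as one sees by taking $x=z$. Together with Lemma 2.5(1), this shows that $F$ is closed and convex and that (2.3) satisfies $(U_1)$. For $(U_2)$, apply uniform closedness along the even indices. Then, for each $i$, apply Lemma 2.5(2) along the indices $2k+1$ with $\nu(k)=i$.

For the blocks, fix $i,j$ and $y_k\in C$. Put
$$a_k=K^i_{r_k}y_k,\qquad b_k=J^{-1}(\alpha_kJy_k+(1-\alpha_k)JS_ka_k),\qquad u_k=T^j_{r_k}b_k .$$
For $w\in F$, Lemma 2.5(1) and the convexity of $\|\cdot\|^2$ give
$$\begin{aligned}\phi(w,u_k)+\phi(u_k,b_k)\le\phi(w,b_k)&\le\alpha_k\phi(w,y_k)+(1-\alpha_k)\phi(w,a_k)\\&\le\phi(w,y_k)-(1-\alpha_k)\phi(a_k,y_k).\end{aligned}$$
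So each block is bounded and $(U_1)$ holds.

If $y_k\to q$ and $u_k\to q$, the same inequality gives $\phi(u_k,b_k)\to0$ and $\phi(a_k,y_k)\to0$. Lemma 2.3 yields $a_k\to q$ and $b_k\to q$. For large $k$,
$$JS_ka_k=\frac{Jb_k-\alpha_kJy_k}{1-\alpha_k}\to Jq,$$
so $S_ka_k\to q$. Since $i,j$ were arbitrary, uniform closedness and Lemma 2.5(2) give $q\in F$. □

In the rest of this section $E$ is separable, and $\Xi$ is a Polish space with a Borel probability measure. Means $\mathbb E$ of vectors are Bochner integrals. We shall use the fact that a mapping between Polish spaces with Borel graph is Borel [26, Theorem 14.12].

**Definition 2.7.** A family $(G^\xi)_{\xi\in\Xi}$ of bifunctions satisfying $(A_1)$–$(A_4)$ is an *unbiased sample* of $G$ if:

- $(S_1)$ for every $N$, the resolvent at $x$ of $N^{-1}\sum_{t=1}^NG^{\xi_t}$, with $r=1$, is Borel in $(x,\xi_1,\dots,\xi_N)$;
- $(S_2)$ whenever $b^*\in B_Gu$, there is an integrable $\zeta:\Xi\to E^*$ with $\mathbb E\zeta=b^*$ and $\zeta(\xi)\in B_{G^\xi}u$ almost surely.

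This covers the usual models.

**Lemma 2.8.** *Let $f^\xi(x,y)$ be jointly Borel, satisfy $(A_1)$–$(A_4)$ for each $\xi$, and have mean $f(x,y)$. Let $G^\xi$ and $G$ be the corresponding left sides of (1.2). Then $(G^\xi)$ is an unbiased sample of $G$ in each of the following cases.*

(a) *$f^\xi(x,y)=\langle y-x,A^\xi x\rangle$, where $A^\xi x$ is integrable with mean $Ax$. One may take $\zeta(\xi)=b^*+A^\xi u-Au$.*

(b) *For each $x\in C$, the functions $f^\xi(x,\cdot)$ are convex and continuous on all of $E$, are integrable at each point, and are Lipschitz on a common ball around $x$ with an integrable constant.*

**Proof.** Choose a countable $Y\subset C$ such that $\{(y,\psi(y)):y\in Y\}$ is dense in the graph of $\psi$. Since $f^\xi(u,\cdot)$ is continuous, it suffices to test (1.4) on $Y$. The graph in $(S_1)$ is therefore Borel.

In case (a), $(S_2)$ is immediate. In case (b), extend $\psi$ by $+\infty$ outside $C$. The subdifferential sum rule gives $b^*=a^*+d^*$ with $a^*\in\partial f(u,\cdot)(u)$ and $d^*\in\partial\psi(u)$. Under the stated Lipschitz condition, every subgradient of the mean is the mean of a selection of subgradients [27, Theorem 2.7.2]. Add $d^*$ to such a selection for $a^*$. □

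Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A family of random vectors $Y$ is *$\Phi$-bounded* if $\sup_Y\mathbb E\Phi(\|Y\|/\sigma)<\infty$ for some $\sigma>0$.

If $E$ is uniformly smooth, then $E$ and $E^*$ have Rademacher type $\theta$ for some $\theta\in(1,2]$ [28]. Consequently $\mathbb E\|\sum_tY_t\|^\theta\le c\sum_t\mathbb E\|Y_t\|^\theta$ for independent mean zero vectors in either space [29, Proposition 9.11]. Put
$$\beta(t)=\sup_{\tau>t}\frac{\tau}{1+\Phi(\tau)},\qquad \gamma(N)=\inf_{t\ge1}\big(tN^{1/\theta-1}+\beta(t)\big).$$

**Lemma 2.9.** *Let $E$ be uniformly smooth and let $\Phi(t)/t\to\infty$. Then $\gamma(N)\to0$. For each $\Phi$-bounded family of mean zero vectors in $E$ or $E^*$, there is $c$ such that the average $\bar Y_N$ of $N$ independent copies of any member satisfies $\mathbb E\|\bar Y_N\|\le c\,\gamma(N)$.*

**Proof.** The first claim holds because $\beta(t)\to0$. For the second, rescale so that $\sigma=1$. Split $Y$ into $Y1_{\{\|Y\|\le t\}}$ and $Y1_{\{\|Y\|>t\}}$, and center both parts. By the type inequality, the first part contributes at most $c'tN^{1/\theta-1}$. The second contributes at most $2\beta(t)(1+\mathbb E\Phi(\|Y\|))$. Now take the infimum over $t$. □

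## 3. Main results

Let $\{U_k\}$ be admissible for $F$, let $x_0\in C$, and write $p=\Pi_Fx_0$. Put
$$\rho(z)=2+\|x_0\|+\phi(z,x_0)^{1/2},$$
so that $\rho(z)\ge2+\|z\|$ by (1.1). Choose tolerances $\varepsilon_k>0$ with $\varepsilon_k\to0$. We also permit $\varepsilon_k=0$ if $U_k$ is always evaluated exactly.

At stage $n=0,1,\dots$, set $x_{n,0}=x_0$. For $k=0,\dots,n$ in turn, obtain a possibly wrong value $v_{n,k}\in\mathbf E$ of $U_kx_{n,k}$, and put
$$\begin{cases}
u_{n,k}=\begin{cases}u_{n-1,k},&\text{if }k<n,\ x_{n,k}=x_{n-1,k}\text{ and }\Delta(u_{n-1,k},v_{n,k})\le\varepsilon_k,\\ v_{n,k},&\text{otherwise},\end{cases}\\[2mm]
C_{n,k+1}(m)=\{z\in C:\phi(z,u_{n,l})\le\phi(z,x_{n,l})+m\varepsilon_l,\ \ 0\le l\le k\},\\[1mm]
m_{n,k+1}=\min\{m\in\mathbb N:\rho(z)\le m\text{ for some }z\in C_{n,k+1}(m)\},\\[1mm]
x_{n,k+1}=\Pi_{C_{n,k+1}(m_{n,k+1})}x_0 .
\end{cases} \tag{3.1}$$
The output of the stage is $x_{n+1}=x_{n,n+1}$. Thus a stored value is kept until its base point moves or a new evaluation contradicts it. We consider two conditions on the computed values.

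- $(E_1)$ For each $k$, if $x_{n,k}=x$ for all large $n$, then $\Delta(v_{n,k},U_kx)\to0$ as $n\to\infty$.
- $(E_2)$ There are a neighborhood $V$ of $p$ and an integer $k_0$ such that
$$\phi(p,v_{n,k})\le\phi(p,x_{n,k})+\varepsilon_k\quad\text{whenever }n\ge k\ge k_0\text{ and }x_{n,k}\in V.$$

Neither $V$ nor $k_0$ is used by the scheme.

**Theorem 3.1.** *Let $E$ satisfy (H) and let $\{U_k\}$ be admissible for $F$. Then (3.1) is well defined. Assume $(E_1)$.*

(i) *For each $k$ there is $z_k\in C$ with $x_{n,k}=z_k$ for all large $n$, and $z_k\to\Pi_Fx_0$.*

(ii) *If $(E_2)$ holds, then $\{x_n\}$ converges strongly to $\Pi_Fx_0$.*

(iii) *Suppose that, for some neighborhood $V$ of $p$ and some $k_0$,*
$$\Delta(v_{n,k},U_kx_{n,k})\le\frac{\varepsilon_k}{2+\|p\|}\quad\text{whenever }n\ge k\ge k_0\text{ and }x_{n,k}\in V. \tag{3.2}$$
*Then $(E_2)$ holds, and from some stage on each stage adds one cut and changes none of the earlier ones.*

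**Proof.** Let $M$ be the least integer with $M\ge\rho(p)$. The argument has five steps.

**Step 1.** *The scheme is well defined.*

The sets $C_{n,k+1}(m)$ are closed and convex. The point $p$ satisfies their $l$-th inequality for all large $m$ if $\varepsilon_l>0$, and for all $m$ by $(U_1)$ if $\varepsilon_l=0$. Hence $m_{n,k+1}$ and $x_{n,k+1}$ exist. The construction also gives
$$\Delta(u_{n,k},v_{n,k})\le\varepsilon_k,\qquad\rho(x_{n,k+1})\le m_{n,k+1},\qquad m_{n,1}\le\dots\le m_{n,n+1}. \tag{3.3}$$

**Step 2.** *For each $k$, the pair $(x_{n,k},u_{n,k})$ is eventually equal to a pair $(z_k,w_k)$, and*
$$\Delta(w_k,U_kz_k)\le\varepsilon_k. \tag{3.4}$$

Suppose that this is known for all $l<k$. The point $x_{n,k}$ is determined by the pairs $(x_{n,l},u_{n,l})$ with $l<k$, so it is eventually equal to some $z_k$. If $\varepsilon_k=0$, then eventually $u_{n,k}=U_kz_k$.

Let $\varepsilon_k>0$. By $(E_1)$ there is $N>k$ such that
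$$x_{n-1,k}=x_{n,k}=z_k,\qquad\Delta(v_{n,k},U_kz_k)\le\varepsilon_k/2\qquad(n\ge N).$$
If the stored value is replaced at a stage $n\ge N$, then every later computed value lies within $\varepsilon_k$ of the new one, and no further replacement occurs. So $u_{n,k}$ is eventually constant. Letting $n\to\infty$ in the first inequality of (3.3) gives (3.4).

**Step 3.** *$z_k\to p$.*

For $k\ge1$, let $D_k(m)$ and $m_k$ be the eventual values of $C_{n,k}(m)$ and $m_{n,k}$. By (2.1), (3.4) and $(U_1)$,
$$\phi(p,w_l)\le\phi(p,z_l)+(1+\|p\|)\varepsilon_l\qquad(l\ge0).$$
Thus $p\in D_k(M)$ and $m_k\le M$ for all $k$. The integers $m_k$ are nondecreasing, so $m_k=m^*\le M$ for large $k$. For these $k$ we have $z_k=\Pi_{D_k(m^*)}x_0$ and $\rho(z_k)\le m^*$. Lemma 2.4 gives
$$z_k\to q:=\Pi_Dx_0,\qquad D=\bigcap_kD_k(m^*).$$
Since $q\in D_{k+1}(m^*)$, it follows from (2.1) and (3.4) that
$$\phi(q,U_kz_k)\le\phi(q,z_k)+(m^*+1+\|q\|)\varepsilon_k\to0 .$$
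By Lemma 2.3 and $(U_2)$, $q\in F$. Hence $\rho(p)\le\rho(q)\le m^*$, which forces $m^*=M$. Therefore $p\in D$, and so $\phi(q,x_0)\le\phi(p,x_0)$. As $q\in F$, this means that $q=p$, and (i) is proved.

**Step 4.** *Under $(E_2)$, $x_n\to p$.*

Let $\eta>0$ be so small that the ball $B(p,\eta)$ lies in $V$. By Step 3 and Lemma 2.4, there is $K\ge\max\{k_0,1\}$ such that $m_K=M$ and
$$W:=\{z\in D_K(M):\phi(z,x_0)\le\phi(p,x_0)\}\subset B(p,\eta).$$
Choose $N\ge K$ such that $(x_{n,l},u_{n,l})=(z_l,w_l)$ for all $l<K$ and $n\ge N$. Fix $n\ge N$. We claim that
$$p\in C_{n,k}(M)\quad\text{and}\quad x_{n,k}\in W\qquad(K\le k\le n+1). \tag{3.5}$$

For each such $k$, the first assertion implies the second. Indeed, it gives $m_{n,k}\le M$, while $m_{n,k}\ge m_{n,K}=M$ by (3.3). So $x_{n,k}$ minimizes $\phi(\cdot,x_0)$ over $C_{n,k}(M)$, which is a subset of $D_K(M)$ containing $p$.

The first assertion holds for $k=K$ by Step 3. Suppose that it holds for some $k$ with $K\le k\le n$. Then $x_{n,k}\in W\subset V$, and (2.1), (3.3) and $(E_2)$ give
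$$\phi(p,u_{n,k})\le\phi(p,v_{n,k})+(1+\|p\|)\varepsilon_k\le\phi(p,x_{n,k})+(2+\|p\|)\varepsilon_k .$$
Since $2+\|p\|\le M$, we get $p\in C_{n,k+1}(M)$. This proves (3.5). Taking $k=n+1$ gives $x_{n+1}\in B(p,\eta)$ for all $n\ge N$, which proves (ii).

**Step 5.** *Proof of (iii).*

Condition $(E_2)$ follows from (3.2), (2.1) and $(U_1)$. Fix $\eta,K,N$ as in Step 4, and let $n\ge N$ and $K\le k\le n$. By (3.1) and (3.5), $u_{n,k}=v_{s,k}$ for some $s\ge k$ with $x_{s,k}=x_{n,k}\in V$. Hence $\Delta(u_{n,k},U_kx_{n,k})\le\varepsilon_k/2$.

If $x_{n+1,k}=x_{n,k}$, then $v_{n+1,k}$ satisfies the same bound, and therefore $u_{n+1,k}=u_{n,k}$. The pairs with index below $K$ are already constant. Induction on $k$ shows that stage $n+1$ retains every pair of stage $n$. □

**Remark 3.2.** Theorem 3.1 goes beyond Theorem WZ as follows.

1. With the blocks of Lemma 2.6, exact values and $\varepsilon_k=0$, the outputs of (3.1) are the iterates of (1.5). Conditions $(E_1)$ and $(E_2)$ are then automatic, so Theorem WZ is a special case.
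2. Away from $p$, the errors may be arbitrarily large for an arbitrarily long time, depending on the point. Even approximate Fejér inequalities are not required there.
3. With the family (2.3), each stage uses finitely many mappings and resolvents.

The price is that stage $n$ makes $n+1$ evaluations. We assume exact projections and claim no rate of convergence.

Now let $E$ be uniformly smooth and let $I$ be a singleton. Put
$$\omega(t)=\sup\{\Delta(u,v):\|u\|,\|v\|\le1,\ \|u-v\|\le t\}.$$
Then $\omega$ is nondecreasing, $\omega(t)\to0$ as $t\downarrow0$, and $\omega(t)\ge2t$ for $t\le1$. By homogeneity,
$$\Delta(u,v)\le R^2\omega(t)\quad\text{if }R\ge1,\ \ \|u\|,\|v\|\le R,\ \ \|u-v\|\le Rt. \tag{3.6}$$

**Corollary 3.3.** *Let $E$ and the system be as in Theorem WZ, and use the family (2.3). Let $0<\delta_n\downarrow0$ and $\varepsilon_k=\omega(\delta_k)^{1/2}$. Suppose that $v_{n,k}=U_kx_{n,k}+e_{n,k}(x_{n,k})$, where $\lim_ne_{n,k}(x)=0$ for each $k$ and $x$. Suppose also that, for some neighborhood $V$ of $p$,*
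$$\sup\{\|e_{n,k}(x)\|:k\le n,\ x\in V\cap C\}=O(\delta_n).$$
*Then $x_n\to\Pi_Fx_0$, and only finitely many cuts are ever revised.*

**Proof.** Condition $(E_1)$ is clear. We may take $V$ bounded. By $(U_1)$ and (1.1), the points $U_kx$ with $k\ge0$ and $x\in V\cap C$ form a bounded set. So (3.6) provides $R$ such that, for large $k$, $n\ge k$ and $x_{n,k}\in V$,
$$\Delta(v_{n,k},U_kx_{n,k})\le R^2\omega(\delta_n)\le R^2\varepsilon_k^2 .$$
This implies (3.2). □

We turn to noise that does not vanish. Suppose that a system is accessible only through:

- jointly Borel mappings $(x,\xi)\mapsto S_k^\xi x\in E$, integrable in $\xi$, with $\mathbb ES_k^\xi x=S_kx$;
- unbiased samples $(G_i^\xi)$ of the bifunctions $G_i$.

The mappings $S_k^\xi$ need not be continuous or have fixed points, and the sampled problems need not have a common solution.

Given $\xi_1,\dots,\xi_N$, we estimate the values of (2.3) as follows. The estimate of $U_{2k}x$ is $N^{-1}\sum_tS_k^{\xi_t}x$. The estimate of $U_{2k+1}x$ is the resolvent at $x$ of $N^{-1}\sum_tG_{\nu(k)}^{\xi_t}$, with $r=1$.

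Take mutually independent streams of independent samples, one stream for each pair $(s,k)$ with $s\ge k$. Fix sample sizes $N_n\uparrow\infty$. For $n\ge s$, let $v^n_{s,k}$ be the estimate of $U_kx_{s,k}$ formed from the first $N_n$ terms of stream $(s,k)$. In (3.1) use
$$v_{n,k}=v^n_{s,k},\quad\text{where }s\in[k,n]\text{ is least with }x_{s,k}=x_{s+1,k}=\dots=x_{n,k}. \tag{3.7}$$
In words, samples accumulate while a point stays in place, and a new stream is opened when it moves.

By $(S_2)$ there are mean zero vectors $\zeta_i$ with $\zeta_i(\xi)\in B_{G_i^\xi}p$ almost surely. For a mixed variational inequality with operator $A$, sampled as in Lemma 2.8(a), one can take $\zeta_i(\xi)=A^\xi p-Ap$.

**Theorem 3.4.** *Let $E$ be separable, uniformly smooth and strictly convex, with the Kadec-Klee property, and let a system be sampled as above. Let $\Phi$ be nondecreasing with $\Phi(t)/t\to\infty$. Suppose that, for some neighborhood $V$ of $p=\Pi_Fx_0$ and some choice of the $\zeta_i$, the family*
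$$\{S_k^\xi x-S_kx:k\ge0,\ x\in V\cap C\}\cup\{\zeta_i:i\ge0\} \tag{3.8}$$
*is $\Phi$-bounded. Choose the parameters so that*
$$\varepsilon_k=\omega\Big(\frac1{k+1}\Big)^{1/2},\qquad\sum_n(n+1)^3\gamma(N_n)<\infty. \tag{3.9}$$
*Then the sequence generated by (3.1) and (3.7) converges strongly to $\Pi_Fx_0$ almost surely.*

**Proof.** We verify the hypotheses of Theorem 3.1(ii) on almost every sample path.

**Step 1.** *The point $x_{s,k}$ is measurable and independent of stream $(s,k)$.*

For fixed $m$, consider the infimum of $\phi(\cdot,x_0)$ over $C_{n,k+1}(m)$, with value $+\infty$ if the set is empty. By weak compactness and the continuity of $J$, it is a lower semicontinuous function of the list $(x_{n,l},u_{n,l})_{l\le k}$. Hence $m_{n,k+1}$ is a Borel function of this list. So is $x_{n,k+1}$, because its graph is Borel.

By induction and $(S_1)$, $x_{s,k}$ is a Borel function of the streams that precede $(s,k)$ lexicographically. The claim follows.

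**Step 2.** *$(E_1)$ holds almost surely.*

Fix $k$ and a deterministic $x\in C$. The estimates of $U_kx$ converge to $U_kx$ almost surely as $N\to\infty$. For even $k$, this is the strong law of large numbers for independent, identically distributed integrable vectors in a separable Banach space [29, Corollary 7.10].

For odd $k$, put $u=U_kx$ and apply $(S_2)$ to $b^*=Jx-Ju$. The average of the $\zeta(\xi_t)$ belongs to $B_{\bar G}u$, where $\bar G$ is the averaged bifunction, and it tends to $b^*$ almost surely. Lemma 2.5(3) then gives the assertion.

Each $U_k$ is Borel, being the mean of a Borel mapping or a mapping with closed graph. By Step 1 and Fubini's theorem, $v^n_{s,k}\to U_kx_{s,k}$ almost surely, simultaneously for all pairs $(s,k)$. If $x_{n,k}$ is eventually constant, so is the index $s$ in (3.7). This proves $(E_1)$.

**Step 3.** *$(E_2)$ holds almost surely.*

We may take $V$ bounded. For $k\le s\le n$ define $e^n_{s,k}$ as follows. If $k$ is even, it equals $v^n_{s,k}-U_kx_{s,k}$ when $x_{s,k}\in V$, and $0$ otherwise. If $k=2j+1$, it is the average of $\zeta_{\nu(j)}$ over the first $N_n$ terms of stream $(s,k)$.

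Step 1 and Lemma 2.9 give $\mathbb E\|e^n_{s,k}\|\le c\,\gamma(N_n)$, with $c$ independent of the indices. Therefore
$$\mathbb P\Big(\max_{k\le s\le n}\|e^n_{s,k}\|>\frac1{n+1}\Big)\le c\,(n+1)^3\gamma(N_n).$$
By (3.9) and the Borel-Cantelli lemma, almost surely this maximum is at most $1/(n+1)$ for all large $n$.

Take such an $n$, and let $x_{n,k}\in V$. For even $k$, use $(U_1)$, (2.1) and (3.6). For odd $k$, use Lemma 2.5(4) with $(a,a^*)=(p,e^n_{s,k})$, where $s$ is given by (3.7), together with $1/(n+1)\le\varepsilon_n^2$. In both cases
$$\phi(p,v_{n,k})\le\phi(p,x_{n,k})+c'\varepsilon_n^2,$$
where $c'$ depends only on $p$ and $V$. For large $n$ and all $k\le n$ we have $c'\varepsilon_n^2\le\varepsilon_n\le\varepsilon_k$. Since $n\ge k\ge k_0$ implies $n\ge k_0$, condition $(E_2)$ holds with a random $k_0$.

Theorem 3.1(ii) completes the proof. □

The next result shows that the superlinear growth of $\Phi$ is needed by every method. By a *sampling method* we mean a sequence of measurable outputs $X_n\in E$, where $X_n$ is determined by an independent random seed and by the samples $\xi_1,\dots,\xi_{\tau_n}$, and $\tau_n$ is an almost surely finite stopping time.

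**Theorem 3.5.** *Let $e\in E$ be a unit vector, let $C=\{te:|t|\le1\}$ and $\psi=0$, and let $A^\xi x=\xi Je$ for $\xi\in\mathbb R$. No sampling method converges in probability to a (possibly random) solution of (1.3), with $A=\mathbb EA^\xi$, for every law of $\xi$ with $\mathbb E|\xi|<\infty$.*

**Proof.** Suppose that such a method exists, and put $Y_n=\langle X_n,Je\rangle$. If $\mathbb E\xi=c\ne0$, the only solution is $-(\operatorname{sign}c)e$.

We construct finitely supported laws $P_l$ with means $c_l=(-1/2)^l$, starting from the point mass $P_0$ at $1$. Given $P_l$, choose positive integers $n_l$ and $T_l$, larger than their predecessors, such that
$$\Omega_l=\{\tau_{n_l}\le T_l,\ \ (-1)^{l+1}Y_{n_l}>1/2\}$$
has probability greater than $7/8$ under $P_l$. Put
$$\eta_l=\frac{2^{-l-4}}{T_l},\qquad a_l=\frac{c_{l+1}-(1-\eta_l)c_l}{\eta_l},\qquad P_{l+1}=(1-\eta_l)P_l+\eta_l\,\delta_{a_l},$$
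where $\delta_{a_l}$ is the point mass at $a_l$. Then $P_{l+1}$ has mean $c_{l+1}$.

The laws $P_l$ converge in total variation to a law $P$, and
$$\sup_Z|P(Z)-P_l(Z)|\le\sum_{j\ge l}\eta_j\le\frac1{8T_l}.$$
Since $\eta_l|a_l|\le2^{1-l}$, all first absolute moments of the $P_l$ are at most $5$. Hence the same is true of $P$.

The event $\Omega_l$ depends only on the seed and the first $T_l$ samples, so its probability under $P$ exceeds $3/4$. Under $P$ we therefore have $|Y_{n_l}-Y_{n_{l+1}}|>1$ with probability greater than $1/2$, for every $l$. Thus $\{X_n\}$ does not converge in probability, a contradiction. □

**Remark 3.6.**

1. If $\Phi$ is convex and nondecreasing and $\Phi(t)/t\not\to\infty$, then every integrable variable is $\Phi$-bounded. So, for convex nondecreasing $\Phi$ and the spaces of Theorem 3.4, a method that converges for all sampled systems with (3.8) $\Phi$-bounded exists if and only if $\Phi(t)/t\to\infty$.
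2. Step 2 of the proof of Theorem 3.4 uses only first moments. Hence Theorem 3.5 also shows that $(E_2)$ cannot be deleted from Theorem 3.1(ii).
3. For $\Phi(t)=t^\lambda$ with $\lambda>1$, the quantity $\gamma(N)$ is bounded by a constant times a negative power of $N$. Polynomial sample sizes then satisfy (3.9). The choice $N_n=\lceil(n+1)^{\log(n+1)}\rceil$ works for all $\lambda>1$ at once, so neither the exponent nor the size of the noise has to be known.
4. For variational inequalities and equilibrium problems, the extra moment is required only at the single point $p$.

## 4. Applications to maximal monotone operators

We finally seek a common zero of countably many maximal monotone operators that are known only through approximations. The approximating operators need not have any zeros. We measure distances in $E\times E^*$ by the sum of the norms and write $\operatorname{gph}B$ for the graph of $B$.

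**Theorem 4.1.** *Let $E$ satisfy (H), and let $B_i$ and $B_{i,n}$, for $i,n\ge0$, be maximal monotone operators with $F=\bigcap_iB_i^{-1}0\ne\emptyset$. Let $x_0\in E$, $p=\Pi_Fx_0$ and $0<\varepsilon_n\downarrow0$. Assume that:*

(a) *for each $i$, every point of $\operatorname{gph}B_i$ is the norm limit of a sequence whose $n$-th term lies in $\operatorname{gph}B_{i,n}$;*

(b) *$d_n:=\max_{i\le n}\operatorname{dist}\big((p,0),\operatorname{gph}B_{i,n}\big)=o(\varepsilon_n)$.*

*Then the sequence generated by (3.1), with $C=E$ and*
$$v_{n,k}=(J+B_{\nu(k),n})^{-1}Jx_{n,k},$$
*converges strongly to $\Pi_Fx_0$.*

**Proof.** The set $F$ is closed and convex. By Lemma 2.5(1) and (2), the mappings $U_k=R_{B_{\nu(k)}}$ are admissible for $F$. Assumption (a) and Lemma 2.5(3) give $(E_1)$.

Let $V$ be the unit ball around $p$. For $k\le n$ we have $\nu(k)\le n$, so $\operatorname{gph}B_{\nu(k),n}$ contains a point within $d_n+\varepsilon_n^2$ of $(p,0)$. By Lemma 2.5(4) and (b), for all large $n$ and all $k\le n$ with $x_{n,k}\in V$,
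$$\phi(p,v_{n,k})-\phi(p,x_{n,k})\le c\,(d_n+\varepsilon_n^2)\le\varepsilon_n\le\varepsilon_k .$$
Thus $(E_2)$ holds, and Theorem 3.1 applies. □
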